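# Subexponential-Time Prediction of Structured Subsequential Transductions from Arbitrary Polynomial-Length Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting the outputs of a subsequential transducer with known transition structure to non-characteristic data is NP-complete. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(n)}$, where $n$ is the number of transitions. We show that *predicting* the transducer's outputs takes subexponential time. For examples of length polynomial in $n$, we give a deterministic online learner whose number of mistakes and time per example are both $2^{n^{1/3+o(1)}}$. The examples are unaligned and adversarial, and the target may delete or insert arbitrarily long stretches of them. A distribution-free PAC learner with the same bound follows, for every structured class of subsequential transductions. The learner's hypotheses are programs and need not be transducers of the given structure.

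**Keywords:** transducer prediction, structured classes of subsequential transductions, mistake bounds, PAC learning

## 1. Introduction

The standard guarantees for learning transducers assume that the data is characteristic of the target. Under this assumption, OSTIA identifies total subsequential transductions in polynomial time (Oncina et al., 1993), and SOSFIA is faster still when the transition structure is supplied (Jardine et al., 2014). Linguistic data need not be characteristic (Gildea and Jurafsky, 1996). Schilling (2026) shows that without the assumption, finding consistent outputs for a given structure is NP-complete, being equivalent to fitting a string homomorphism.

This leaves open whether such transductions can be *learned* from non-characteristic data. Hardness of fitting constrains only learners whose hypotheses belong to the target class (Pitt and Valiant, 1988), whereas an application may need only correct outputs on new inputs. For $n$ transitions and examples of length at most $N$, one can try all $(N+1)^n$ assignments of lengths to the transition outputs. Alternatively, a string is determined by its counts of subsequences of length $O(\sqrt N)$ (Krasikov and Roditty, 1997), and these counts can be predicted by linear algebra in dimension $(nN)^{O(\sqrt N)}$. That is no improvement once $N\ge n^2$. We know of no published worst-case algorithm for unrestricted targets that does better.

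We give a learner whose mistakes and time per example are bounded by

$$(nN)^{\,\min(n,N)^{1/3}\cdot 2^{O(\sqrt{\log N})}}. \tag{1}$$

This is $2^{n^{1/3+o(1)}}$ whenever $N$ is polynomial in $n$. The examples must be correctly labeled and have length at most $N$. Nothing else is assumed about them or about the target's outputs.

The learner never aligns an input with its output. It predicts certain numerical *moments* of the output and reconstructs the output from them. The moments come from repeatedly smoothing a sequence and multiplying shifted copies of it. The idea that such products carry a first discrepancy between two strings from one scale to the next is due to Burudgunte et al. (2026), who introduced it for trace reconstruction and drew on the linearity test of Blum et al. (1993). Our Lemma 5 is a variant of their argument. OpenAI (2026) gives a quasipolynomial-time decoder for trace reconstruction. Both works assume independent random deletions, whereas our alignments are adversarial.

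The remaining obstacle is that neighboring output characters can originate arbitrarily far apart in the input. We overcome it by capping each character's contribution to a distance, and then controlling all capped distances at all scales with a single decision tree. This adapts the decomposition of DNF formulas by Bshouty (1996) and Klivans and Servedio (2004). As in the latter paper, the exponent $1/3$ comes from balancing such a tree against Chebyshev approximation.

Sections 2 and 3 fix notation and define the problem. Section 4 recovers a string from its moments, and Section 5 simulates the moments by polynomials. Section 6 assembles the learner, and Section 7 discusses its limits.

## 2. Preliminaries

### 2.1. Strings and transducers

We write $\lambda$ for the empty string, $x_j$ for the $j$th character of $x$, and $|x|_a$ for the number of occurrences of $a$ in $x$. A map $h:\Sigma\to\Gamma^*$ extends by concatenation to a homomorphism on $\Sigma^*$. The output alphabet $\Gamma$ is fixed throughout.

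A *structure* is a total deterministic automaton over $\Sigma$ with state set $Q$. A subsequential transducer on it consists of an initial output, an output for each transition, and a final output for each state. It translates an input by concatenating the outputs along the run. The transductions obtained from one structure, possibly with restricted domains, form a *structured class*.

### 2.2. Sequences and polynomials

A sequence is a finitely supported function $f:\mathbb Z\to\mathbb R$, and $*$ denotes convolution. A *shift tuple* is a tuple $g=(g_1,\dots,g_\nu)$ of nonnegative integers with $\nu\in\{2,3,4\}$ and least entry $0$. We put

$$(\Pi_g f)(t)=f(t-g_1)\cdots f(t-g_\nu).$$

Let $\Omega=\{z\in\mathbb C: 1\le\operatorname{Re}z\le4,\ |\operatorname{Im}z|\le13\}$, and note that $|z|\le14$ on $\Omega$. Given a base point $t_0$, a scale $S\ge1$, and a sequence $\delta$ vanishing below $t_0$, define

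$$\|\delta\|_S=\max_{z\in\Omega}\Big|\sum_t\delta(t)e^{-z(t-t_0)/S}\Big|.$$

The *norm* of a polynomial is the sum of the absolute values of its coefficients. Logarithms written $\log$ have base 2.

## 3. Transducer Prediction Problems

Definition 1 casts our problem in the mistake-bound model of Littlestone (1988).

**Definition 1** *In the* Homomorphic Transducer Prediction Problem *(HTPP), a learner is given an alphabet $\Sigma$ of size $n$ and a bound $N$. An adversary fixes a homomorphism $h:\Sigma^*\to\Gamma^*$. In each round, the adversary presents any $x$ with $|x|,|h(x)|\le N$, the learner guesses $h(x)$, and $h(x)$ is revealed. The learner has* cost *$C$ if it makes at most $C$ mistakes in total and uses at most $C$ bit operations per round.*

Prediction of a structured class is defined in the same way, with the structure given to the learner. For comparison, Lemma 2 records a standard lower bound for fitting.

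**Lemma 2** *Under the Exponential Time Hypothesis, no algorithm decides in time $2^{o(n)}$ whether some homomorphism is consistent with given data, even when $N=3$.*

**Proof** Positive one-in-three satisfiability on $n$ variables has no such algorithm, by the linear-size reduction of Schaefer (1978) and the sparsification lemma of Impagliazzo et al. (2001). Fix $\gamma\in\Gamma$ and turn each clause $\{a,b,c\}$ into the pair $(abc,\gamma)$. A homomorphism fits this pair exactly when it sends one of $a,b,c$ to $\gamma$ and erases the others. ■

Lemma 3 lets us work with homomorphisms alone. It uses the reduction of Schilling (2026, Theorem 11).

**Lemma 3** *Predicting a structured class with length bound $N$ reduces to HTPP with $n=1+|Q|(|\Sigma|+1)$ and length bound $N+2$.*

**Proof** Replace each input by a start symbol, followed by the transitions of its run and a symbol naming the last state. The target's output is a homomorphic image of this string. ■

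A fixed-length binary code for $\Gamma$ increases $N$ by a constant factor. From now on we therefore assume that $\Gamma$ is binary, and we identify its characters with the numbers $\frac12$ and $1$. We also assume $N\ge64$.

## 4. Recovering a String from Its Moments

This section concerns output strings only. We use $\ell+1$ scales $1,K,\dots,K^\ell$, where $K=16\cdot2^{\lceil\sqrt{\log N}\rceil}$ and $\ell$ is the least integer with $K^\ell\ge N$. The other parameters are

$$\begin{aligned}
T&=3N, & k_i&=10^{5i}\cdot20\lceil\ln T\rceil, & k_*&=k_\ell,\\
\varepsilon&=2^{-4k_*}, & \beta&=2^{-2k_*}, & A&=4000k_*K,\\
E&=4k_*A^2, & m_i&=\lfloor K^i/60\rfloor, & W_i&=k_*K^{i+1}.
\end{aligned}\tag{2}$$

Thus $K\le T$, $\ell=O(\sqrt{\log N})$, $E=2^{O(\sqrt{\log N})}$, and $W_i=N^{O(1)}$.

For $0\le i<\ell$, define the polynomial

$$p_i(t)=\frac1{Z_i}\Big(1-\frac{(t-m_i)^2}{A^2(m_i+1)^2}\Big)^{E},$$

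where $Z_i\ge1$ is chosen so that $\sum_{t=0}^{2m_i}p_i(t)=1$. The *kernel* $\kappa_i$ equals $p_i$ on $\{0,\dots,2m_i\}$ and is zero elsewhere. Since $A(m_i+1)\ge64W_i$ and $(1-A^{-2})^E\le\varepsilon$, we have

$$0\le p_i(t)\le1\quad\text{and}\quad|p_i(t)-\kappa_i(t)|\le\varepsilon\qquad\text{for integers } t \text{ with } |t-m_i|\le64W_i. \tag{3}$$

**Definition 4** *Let $|y|\le N$. The* level-0 signal *of $y$ has value $y_t$ at $1\le t\le|y|$ and is zero elsewhere. A level-$i$ signal $f$ with $i<\ell$ has a* child *$\Pi_g(\kappa_i*f)$ at level $i+1$ for each shift tuple $g$ with entries at most $W_i$. We write $f_\pi$ for the signal produced by the list of tuples $\pi$. The* moments *of $y$ are*

$$M_{\pi,j}(y)=\sum_t f_\pi(t)\,(t/T)^j\qquad(\pi\text{ of length }\ell,\ 0\le j\le2E).$$

There are $N^{O(\ell)}$ moments. All signals take values in $[0,1]$. Since every shift tuple contains $0$ and $\sum_{i<\ell}2m_i<N$, all signals are supported in $[1,2N]$. The value $f_\pi(t)$ depends only on the level-0 values at positions up to $t$.

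Lemma 5 says that the products at scale $KS$ control the original sequence at scale $S$. Its loss in the exponent is a constant independent of $K$.

**Lemma 5** *Let $S\ge1$ and $k\ge10^5\ln T$. Let $F,F'$ be $[0,1]$-valued sequences supported in $[1,T]$ that agree below $t_0$. Suppose that $\|\Pi_gF-\Pi_gF'\|_{KS}\le e^{-18k}$ for every shift tuple $g$ with entries at most $16kKS$. Then $\|F-F'\|_S\le e^{-k/3000}$.*

**Proof** See Appendix A. ■

We will recover $y$ from left to right. Suppose the level-0 signal, and hence every signal, is known below $t_0\le N+1$. A *candidate* for a signal $f$ is a $[0,1]$-valued sequence supported in $[1,2N]$ that agrees with $f$ below $t_0$. By Lemma 6, few candidates need to be tried.

**Lemma 6** *Given the values of a signal $f$ below $t_0$ and an integer interval $J=[t_0,t_1]\subseteq[1,2N]$, one can list candidates in time $N^{O(E^2)}$ so that some listed $\tilde f$ satisfies*

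$$\Big|\sum_{t\in J}(f-\tilde f)(t)P(t)\Big|\le T\varepsilon$$

*for every polynomial $P$ of degree at most $2E$ with $|P|\le1$ on $J$.*

**Proof** Associate with each function $u:J\to\{0,\varepsilon,2\varepsilon,\dots,1\}$ the vector $(\sum_{t\in J}u(t)t^j)_{0\le j\le2E}$. There are at most $(T^{2E+1}/\varepsilon+1)^{2E+1}=N^{O(E^2)}$ such vectors. Scanning $J$ from left to right and keeping one partial function for each vector of partial sums produces a representative of every attainable vector. Extend each representative by the known values below $t_0$ and by zero above $t_1$.

Rounding $f$ on $J$ to multiples of $\varepsilon$ changes its sum against $P$ by at most $T\varepsilon$. Replacing the rounded function by its representative does not change that sum. ■

Algorithm 1 descends through the levels, choosing one listed candidate per signal. If a required candidate does not exist, it returns $\lambda$.

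**Algorithm 1:** $\texttt{decode}$, applied to estimates of all moments

For $t_0=1,\dots,N+1$:

1. For each level-$\ell$ signal, form the list of Lemma 6 with $J=[t_0,2N]$. Choose a candidate whose moments are within $2\beta$ of their estimates.
2. For $i=\ell-1,\dots,0$, put $\eta=e^{-k_{i+1}}$. For each level-$i$ signal, let $\tilde f_g$ be the candidates chosen for its children, and form the list with $J=[t_0,\min(2N,t_0+2W_i)]$. Choose a candidate $\tilde f$ for which every $\|\Pi_g(\kappa_i*\tilde f)-\tilde f_g\|_{K^{i+1}}$, computed to within $\eta$, is at most $3\eta$.
3. Round the level-0 candidate's value at $t_0$ to the nearest of $0,\frac12,1$. If the result is $0$ or $t_0=N+1$, return the string built so far. Otherwise append it.

**Theorem 7** *Algorithm 1 runs in time $N^{O(E^2)}$ times a polynomial in the size of its input. If $|y|\le N$ and every estimate is within $\beta$ of the corresponding moment of $y$, it returns $y$.*

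**Proof** There are $N^{O(\ell)}$ signals. The function maximized in a seminorm is $T^2$-Lipschitz on $\Omega$, so a grid of $(T/\eta)^{O(1)}$ points suffices to evaluate it. With Lemma 6, this gives the time bound.

For correctness, assume that the characters before $t_0$ are right. We show by descending induction that every choice succeeds, and that the candidate chosen for each level-$i$ signal $f$ satisfies

$$\|f-\tilde f\|_{K^i}\le e^{-k_i}. \tag{4}$$

At level $\ell$, a suitable candidate exists by Lemma 6, because $T\varepsilon\le\beta$. For the chosen candidate, $\delta=f-\tilde f$ has moments of absolute value at most $3\beta$ up to order $2E$. Put $S=K^\ell\ge N$, so that $|zT/S|\le42$ on $\Omega$. Expanding $e^{-zt/S}$ in powers of $t/T$ gives

$$\|\delta\|_S\le e^{42}\Big(3\beta e^{42}+T\sum_{j>2E}\frac{42^j}{j!}\Big)\le e^{126}\big(3\beta+T2^{-2E}\big)\le e^{-k_*}.$$

Now let $i<\ell$, and first consider the candidate $\tilde f$ promised by Lemma 6. For $t_0\le t\le t_0+2W_i$,

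$$(\kappa_i*(f-\tilde f))(t)=\sum_{t'\in J}\kappa_i(t-t')(f-\tilde f)(t').$$

By (3) and Lemma 6, this has absolute value at most $2T\varepsilon$. Products of at most four shifts therefore differ by at most $8T\varepsilon$ at these positions. Later positions have weight at most $e^{-2k_*}$ at scale $K^{i+1}$. Hence

$$\|\Pi_g(\kappa_i*f)-\Pi_g(\kappa_i*\tilde f)\|_{K^{i+1}}\le8T^2\varepsilon+Te^{-2k_*}\le\eta.$$

By (4) for the children, this candidate passes the test in Step 2.

For any candidate that passes, the left side of the last display is at most $5\eta$. Put $k=k_{i+1}/20=5000k_i$ and $S=K^i$. Then $5\eta\le e^{-18k}$ and $16kKS\le W_i$, so Lemma 5 gives $\|\kappa_i*(f-\tilde f)\|_S\le e^{-5k_i/3}$. Convolution with $\kappa_i$ multiplies the sum in the seminorm by $\sum_t\kappa_i(t)e^{-zt/S}$, which is within $28m_i/S<\frac12$ of $1$. Thus $\|f-\tilde f\|_S\le2e^{-5k_i/3}\le e^{-k_i}$, proving (4).

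Finally, take $i=0$ and $z=4$ in (4). We obtain $|(f-\tilde f)(t_0)|\le e^{-k_0}+\sum_{t\ge1}e^{-4t}<\frac14$, so Step 3 rounds correctly. ■

## 5. Simulating Moments by Polynomials

This section expresses the moments of $h(x)$ through a description of $h$. The *parameters* of $h$ are the following $n(2N+1)$ numbers in $[0,1]$:

- $\mathrm{len}_{a,j}$, for $0\le j\le N$, indicates whether $|h(a)|=j$.
- $\mathrm{val}_{a,o}$, for $1\le o\le N$, is the $o$th character of $h(a)$, or $0$ if there is none.

Put $d=\min(n,N)$, $q=\lceil d^{1/3}\rceil$, and $R_i=2W_i$.

Computing a child signal requires evaluating a shifted kernel at distances between output positions. The kernel vanishes at distances of $R_i$ or more, but a polynomial can imitate this only on a limited range. Lemma 8 reaches a range of order $q^2R_i$ with degree linear in $q$.

**Lemma 8** *For $i<\ell$ and each integer $0\le\gamma\le W_i$, there is an explicit polynomial $p_{i,\gamma}$ of degree $O(qE\log N)$ such that $|p_{i,\gamma}(u)-\kappa_i(u-\gamma)|\le2\varepsilon$ for all integers $0\le u\le8q^2R_i$.*

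**Proof** Write $u=8q^2R_i\sin^2\theta$. The Fejér kernel

$$C(u)=\frac{\sin^2q\theta}{q^2\sin^2\theta}=1-\frac2{q^2}\sum_{j,j'=1}^q\sin^2\big((j-j')\theta\big)$$

is a polynomial in $u$ of degree $q-1$ with values in $[0,1]$ on this range. The first expression gives $C(u)\le8R_i/u$. The second, together with $|\sin j\theta|\le|j\sin\theta|$, gives $C(u)\ge1-u/(4R_i)$.

Let $b=8\lceil\ln(q^{4E}/\varepsilon)\rceil$ and $H(c)=\sum_{j\ge b/2}\binom bjc^j(1-c)^{b-j}$. Then $H$ maps $[0,1]$ into itself. By Hoeffding's inequality, $H$ is within $e^{-b/8}\le\varepsilon q^{-4E}$ of $0$ on $[0,\frac14]$ and of $1$ on $[\frac34,1]$. Set

$$p_{i,\gamma}(u)=p_i(u-\gamma)\,H(C(u)).$$

For $u\le R_i$ we have $C(u)\ge\frac34$, and (3) gives the claim. For larger $u$, the kernel is zero. If $u\le32R_i$, then $|p_i(u-\gamma)|\le\varepsilon$ by (3). If $u>32R_i$, then $|p_i(u-\gamma)|\le q^{4E}$ and $C(u)\le\frac14$. In both cases $|p_{i,\gamma}(u)|\le\varepsilon$. ■

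To keep the arguments in this range, we branch on the output lengths. Lemma 9 shows that each branch needs few positive answers.

**Lemma 9** *Consider $V$ Boolean variables and a nonempty family $\mathcal W$ of functions assigning each variable a weight in $[0,1]$. There is a decision tree with at most $r=1+\lfloor(2V/q^2)\ln(2|\mathcal W|)\rfloor$ answers $1$ on any path, such that at each leaf and for each $w\in\mathcal W$, one of the following holds:*

1. *The variables answered $1$ have total weight at least $1$.*
2. *The unqueried variables have total weight at most $q^2$.*

*The tree has at most $(V+1)^r$ leaves and can be built greedily.*

**Proof** Call $w$ *open* at a node if neither condition holds. A function that ceases to be open never reopens. While some function is open, query the unqueried variable with the largest sum of weights over the open functions.

Give each open $w$ a potential equal to $2$ minus the weight of the variables answered $1$. This lies in $(1,2]$. Let $\Xi$ be the total potential. By averaging, the queried variable has summed weight at least $q^2\Xi/(2V)$. An answer $1$ lowers the potential of each open $w$ by at least the variable's weight, including when $w$ closes. It therefore multiplies $\Xi$ by at most $1-q^2/(2V)$. An answer $0$ does not increase $\Xi$.

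Initially $\Xi\le2|\mathcal W|$, and queries occur only while $\Xi>1$. This gives the bound $r$. A leaf is determined by its set of variables answered $1$, which bounds the number of leaves. ■

For $a\in\Sigma$ and integers $0\le c\le\log N$, let $b_{a,c}$ indicate whether $2^c\le|h(a)|<2^{c+1}$. Theorem 10 combines the two lemmas.

**Theorem 10** *There are $r=O(d^{1/3}\log^2N)$ and $D=d^{1/3}2^{O(\sqrt{\log N})}$ with the following property. From any $x$ with $|x|\le N$, one can compute in time $(nN)^{O(D+r)}$:*

- *a decision tree on the variables $b_{a,c}$, with at most $r$ answers $1$ per path;*
- *for each leaf and each moment, a polynomial in the parameters of degree at most $D$ and norm $N^{O(D)}$.*

*These polynomials have a common denominator $N^{O(D)}$ that is independent of $x$. For every $h$ with $|h(x)|\le N$, the polynomials at the leaf reached by $h$, evaluated at the parameters of $h$, are within $\beta/2$ of the moments of $h(x)$.*

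**Proof** *The tree.* Use the at most $d(1+\log N)$ variables $b_{a,c}$ for which $a$ occurs in $x$. For each substring $v$ of $x$ and each $i<\ell$, take the weight function

$$w_{v,i}(b_{a,c})=\min(|v|_a2^c/R_i,\,1).$$

Lemma 9 supplies the tree. At a leaf, call $v$ *$i$-long* if the first condition of that lemma holds for $w_{v,i}$.

Suppose that $h$ reaches this leaf. For each $a$, at most one $b_{a,c}$ is true, so an $i$-long substring has $|h(v)|\ge R_i$. For any other substring, the true variables have total weight at most $1+q^2$, and hence

$$\sum_a\min\big(|v|_a\,|h(a)|,\,R_i\big)\le2(1+q^2)R_i. \tag{5}$$

*Slots and capped distances.* A *slot* is a pair $s=(j,o)$ with $1\le j\le|x|$ and $1\le o\le N$. It is *live* if $o\le|h(x_j)|$. We append $2N$ blank slots $(|x|+1,o)$ that are always live, and we order all slots lexicographically. Both the indicator $\mathrm{live}_s$ and the position $\mathrm{pos}(s)=o+\sum_{j'<j}|h(x_{j'})|$ are affine in the parameters. The live slots have positions $1,\dots,|h(x)|+2N$, so there are at most $T$ of them.

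For $s'=(j',o')\le s=(j,o)$, define a capped distance $u_i(s',s)$. If $j'=j$, it is $\min(o-o',R_i)$. Otherwise let $v=x_{j'+1}\cdots x_{j-1}$ and put

$$u_i(s',s)=\min\big(\max(|h(x_{j'})|-o',0),R_i\big)+\sum_a\min\big(|v|_a|h(a)|,R_i\big)+\min(o,R_i).$$

Each summand depends on the length of at most one image, so $u_i$ is also affine in the parameters. For live slots, either $u_i(s',s)$ equals $\mathrm{pos}(s)-\mathrm{pos}(s')$ or both are at least $R_i$. Since $R_i>W_i+2m_i$, for all $0\le\gamma\le W_i$ we have

$$\kappa_i(u_i(s',s)-\gamma)=\kappa_i(\mathrm{pos}(s)-\mathrm{pos}(s')-\gamma). \tag{6}$$

Call the pair *$i$-near* if $j'=j$ or $v$ is not $i$-long. This notion depends only on $x$ and the leaf. For a live pair that is not $i$-near, (6) is zero. For an $i$-near pair, (5) gives $0\le u_i(s',s)\le8q^2R_i$, so Lemma 8 applies.

*The polynomials.* For the empty list $\pi$, let $P_{\pi,(j,o)}=\mathrm{val}_{x_j,o}$, with value $0$ on blank slots. For a list $\pi$ of length $i$ extended by $g=(g_1,\dots,g_\nu)$, let

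$$P_{\pi g,s}=\mathrm{live}_s\prod_{j=1}^{\nu}\ \sum_{\substack{s'\le s\\(s',s)\ i\text{-near}}}p_{i,g_j}\big(u_i(s',s)\big)\,P_{\pi,s'}. \tag{7}$$

The polynomial for the moment $M_{\pi,j}$ is $\sum_s(\mathrm{pos}(s)/T)^jP_{\pi,s}$.

*Accuracy.* At the parameters of $h$, each $P_{\pi,s}$ vanishes unless $s$ is live. Let $\varepsilon_i$ be the largest value of $|P_{\pi,s}-f_\pi(\mathrm{pos}(s))|$ over live slots and level-$i$ signals, so that $\varepsilon_0=0$. By (6) and Lemma 8, each inner sum in (7) is within $2T(\varepsilon_i+\varepsilon)$ of $(\kappa_i*f_\pi)(\mathrm{pos}(s)-g_j)$.

Perturbing at most four factors from $[0,1]$ by $\eta\le1$ each changes their product by at most $15\eta$. Inductively, therefore, $\varepsilon_{i+1}\le30T(\varepsilon_i+\varepsilon)$ and $\varepsilon_i+\varepsilon\le(31T)^i\varepsilon$. The condition $\eta\le1$ holds throughout because $(31T)^{\ell+1}\le2^{k_*}$. Each moment thus has error at most $T\varepsilon_\ell\le2^{-3k_*}\le\beta/2$.

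*Size.* Let $E'=O(qE\log N)$ bound the degrees in Lemma 8. The formulas in that lemma show that the $p_{i,\gamma}$ have norm $N^{O(E')}$ and a denominator $N^{O(E')}$ independent of $\gamma$. The affine forms above have integer coefficients and norm $N^{O(1)}$.

One application of (7) changes a degree bound $D'$ to $4(D'+E')+1$. It changes a bound $\sigma$ on the norms or the common denominator to $(\sigma N^{O(E')})^4$. After $\ell$ applications and the final summation, all stated bounds hold with $D=O(4^\ell E')$. There are $(nN)^{O(D)}$ monomials of degree at most $D$, so the polynomials can be expanded within the stated time. ■

## 6. Predicting Structured Classes of Subsequential Transductions

The learner knows neither the parameters of $h$ nor the leaf that $h$ reaches. It handles the parameters by perceptron updates and the leaf by elimination, reading the tree as a decision list as in Blum (1992).

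Order the leaves so that the $1$-branch of each node precedes its $0$-branch. The *label* of a leaf is its set of variables answered $1$. Identify each polynomial from Theorem 10 with its vector of coefficients on the $\Delta=(nN)^{O(D)}$ monomials of degree at most $D$. Let $\Phi=N^{O(D)}$ be an integer bounding the norms, and put $B=4\Delta\Phi^2/\beta^2$.

For each set $L$ of at most $r$ variables $b_{a,c}$, Algorithm 2 keeps a vector $w_L\in\mathbb Q^\Delta$ and a counter $c_L$. All start at zero and persist between rounds.

**Algorithm 2:** One round of prediction, on input $x$

1. Build the tree of Theorem 10. Select the first leaf whose label $L$ has $c_L\le B$, and let $\phi_{\pi,j}$ be its polynomials.
2. Apply $\texttt{decode}$ to the estimates $\langle w_L,\phi_{\pi,j}\rangle$ and announce the result.
3. Receive $y=h(x)$. If the guess was wrong, find a moment with $|M_{\pi,j}(y)-\langle w_L,\phi_{\pi,j}\rangle|>\beta$, and let $\sigma$ be the sign of this difference. Add $\sigma\beta\phi_{\pi,j}/(2\Phi^2)$ to $w_L$ and increment $c_L$.

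**Theorem 11** *Algorithm 2 is a deterministic learner for HTPP with cost*

$$(nN)^{\,\min(n,N)^{1/3}\cdot2^{O(\sqrt{\log N})}}.$$

**Proof** The moment required in Step 3 exists by Theorem 7.

Call a label *true* if all its variables are $1$ under $h$. Let $\theta\in[0,1]^\Delta$ list the values of the monomials at the parameters of $h$. We claim that every true label $L$ always satisfies

$$\|\theta-w_L\|_2^2\le\Delta-c_L\,\beta^2/(4\Phi^2). \tag{8}$$

This holds initially. Suppose it holds before a round. Then $c_L\le B$ for every true label. The leaf reached by $h$ has a true label, so Step 1 selects that leaf or an earlier one. Every earlier leaf has a false label, since its path takes a $1$-branch where $h$ takes the $0$-branch. Consequently, if the selected label is true, the selected leaf is the one reached by $h$.

In that case Theorem 10 gives $\sigma\langle\theta-w_L,\phi_{\pi,j}\rangle\ge\beta/2$ in Step 3. The update lowers $\|\theta-w_L\|_2^2$ by at least

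$$2\cdot\frac{\beta}{2\Phi^2}\cdot\frac\beta2-\Big(\frac\beta{2\Phi^2}\Big)^2\Phi^2=\frac{\beta^2}{4\Phi^2}.$$

If the selected label is false, no true label is affected. This proves (8).

Every mistake increments a counter, and no counter exceeds $B+1$. There are at most $(n(1+\log N)+1)^r$ counters, so the number of mistakes is $(nN)^{O(D+r)}$.

Each $w_L$ is a sum of at most $B+1$ vectors with a common denominator, so its entries have $O(D\log(nN))$ bits. The moments of $y$ are computed exactly from Definition 4. By Theorems 7 and 10, a round takes time $(nN)^{O(D+r+E^2)}$. Finally, $D+r+E^2\le d^{1/3}2^{O(\sqrt{\log N})}$. ■

Corollary 12 states the consequences for transducers.

**Corollary 12** *Given any structure, put $n=1+|Q|(|\Sigma|+1)$. Suppose that examples are labeled by a transducer on that structure and have input and output lengths at most a given $N=n^{O(1)}$. Then:*

1. *The transduction can be predicted with cost $2^{n^{1/3+o(1)}}$.*
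2. *Under any input distribution, a predictor with error at most $\epsilon_0$ can be found with probability at least $1-\delta_0$, in time $2^{n^{1/3+o(1)}}\epsilon_0^{-1}\ln(2/\delta_0)$.*

**Proof** The first statement follows from Lemma 3 and Theorem 11. For the second we use the conversion of Angluin (1988). Let $C$ be the cost. The learner changes its state only after a mistake, so it holds at most $C+1$ predictors. Run it on random examples until one predictor survives $\lceil\epsilon_0^{-1}\ln((C+1)/\delta_0)\rceil$ consecutive rounds. A predictor with error above $\epsilon_0$ survives with probability at most $\delta_0/(C+1)$, and a union bound finishes the proof. ■

The same argument covers rational transductions computed by a bimachine whose two automata are known (see Filiot et al., 2019). Annotating each character with its left and right states again gives a homomorphism, with $n$ equal to the number of unknown output strings.

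## 7. Conclusion

Every structured class of subsequential transductions can be learned from arbitrary polynomial-length data in time $2^{n^{1/3+o(1)}}$. Under the Exponential Time Hypothesis, fitting a transducer to such data cannot be done in time $2^{o(n)}$, even with one state. The hardness of fitting therefore does not carry over at full strength to prediction.

The result is asymptotic. The constants in (2) are far too large for practical use, and we prove no matching lower bound.

The main question left is whether the exponent $1/3$ can be lowered to $o(1)$. There is a reason to expect that this needs a further idea. If $h(\#)=\mathtt b$ and every other character maps to $\mathtt a$ or $\lambda$, then the occurrences of $\mathtt{ba}$ in $h(\#v_1\#v_2\cdots)$ count the strings $v_j$ that are not erased. Even this local statistic thus evaluates a conjunction of disjunctions, which can require threshold degree $\Omega(n^{1/3})$ (Minsky and Papert, 1969). A faster learner might instead choose its statistics according to the output strings it has seen.

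## Appendix A. Proof of Lemma 5

**Proof** Translate so that $t_0=0$. Put $\alpha=1/S$ and $\mu=\alpha/K$, and write $\hat f(z)=\sum_tf(t)e^{-zt}$. Let $Z$ be a standard normal variable, so that $\Pr[|Z|>a]\le2e^{-a^2/2}$. Define

$$G(t)=\exp\Big(-\mu t-\frac{\mu^2t^2}{2k}\Big),\qquad U(\xi)=\sum_tF(t)G(t)e^{-\mathrm i\xi t},$$

and define $U'$ from $F'$ in the same way. Since $G\le e^{k/2}$, we have $|U|\le Te^{k/2}$ on the real line.

*Step 1: products of $U$ and $U'$ nearly agree.* We claim that for $\nu\in\{2,3,4\}$ and real $\xi_1,\dots,\xi_\nu$ whose sum $s$ satisfies $|s|\le\mu$,

$$\Big|\prod_jU(\xi_j)-\prod_jU'(\xi_j)\Big|\le e^{-7k}. \tag{9}$$

Expand each product as a sum over $t_1,\dots,t_\nu$, and write $t_j=t-g_j$ with $t=\max_jt_j$. Then $g$ is a shift tuple, and at most $T^4$ tuples contribute. With $\delta_g=\Pi_gF-\Pi_gF'$, the contribution of $g$ to the difference has modulus

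$$\Big|\sum_t\delta_g(t)e^{-\mathrm ist}\prod_jG(t-g_j)\Big|.$$

Let $\bar g$ be the mean of the entries of $g$. Then

$$\prod_jG(t-g_j)=c_g\,e^{-\nu\mu t}\,\mathbb E\,e^{\mathrm iZ\mu\sqrt{\nu/k}\,(t-\bar g)},\qquad c_g=\exp\Big(\nu\mu\bar g-\frac{\mu^2}{2k}\sum_j(g_j-\bar g)^2\Big).$$

The contribution is therefore at most $c_g\,\mathbb E\big|\hat\delta_g\big(\nu\mu+\mathrm i(s-Z\mu\sqrt{\nu/k})\big)\big|$. Since $\delta_g$ vanishes below $0$, we have $|\hat\delta_g|\le T$ on the right half-plane.

Let $\gamma=\max_jg_j$ and $u=\mu\gamma/k$. One entry of $g$ is zero, so $\nu\bar g\le3\gamma$ and $\sum_j(g_j-\bar g)^2\ge\gamma^2/2$. Hence $c_g\le e^{k(3u-u^2/4)}\le e^{9k}$.

If $u>16$, the contribution is at most $Te^{-16k}$. If $u\le16$, the hypothesis applies to $g$. The argument of $\hat\delta_g$ lies in $\mu\Omega$ whenever $|Z|\le6\sqrt k$, so the contribution is at most $e^{9k}(1+2T)e^{-18k}$. Summing over $g$ gives at most $3T^5e^{-9k}\le e^{-7k}$.

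*Step 2: $|U-U'|\le3e^{-k}$ on a subset of $[-\alpha,\alpha]$ of measure at least $\alpha/2$.* Let $\mathcal L=\{\xi\in[-\alpha,\alpha]:|U(\xi)|\ge e^{-k}\}$. This set is symmetric because $U(-\xi)=\overline{U(\xi)}$. Applying (9) to $(\xi,-\xi)$ gives $|U'|^2\le|U|^2+e^{-7k}$, so $|U-U'|\le3e^{-k}$ on $[-\alpha,\alpha]\setminus\mathcal L$. We may thus assume that this complement has measure less than $\alpha/2$.

On $\mathcal L$, put $\rho=U'/U$, and let $\eta=e^{-3k}$. By (9), any two, three or four points of $\mathcal L$ whose sum lies in $[-\mu,\mu]$ satisfy

$$\Big|\prod_j\rho(\xi_j)-1\Big|\le\eta. \tag{10}$$

For each $|\theta|\le\alpha/2$, the measure assumption lets us choose $b\in[-\alpha/2,\alpha/2]$ with $b,\theta-b\in\mathcal L$. Put $\chi(\theta)=\rho(b)\rho(\theta-b)$. The two-point case of (10) gives $|\chi(0)-1|\le\eta$.

If $|\theta-\theta'|\le\mu$, the four-point case puts both $\chi(\theta)\overline{\chi(\theta')}$ and $|\chi(\theta')|^2$ within $\eta$ of $1$. Subtracting gives $|\chi(\theta)-\chi(\theta')|\le3\eta$. Every $\theta$ is reached from $0$ in at most $K$ such steps, so $|\chi(\theta)-1|\le4K\eta\le\frac12$.

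For $\xi\in\mathcal L\cap[-\alpha/2,\alpha/2]$, the three-point case gives $|\rho(\xi)\chi(-\xi)-1|\le\eta$. Hence $|\rho(\xi)-1|\le10K\eta$, and

$$|U(\xi)-U'(\xi)|\le10T^2e^{-5k/2}\le e^{-k}.$$

These $\xi$ form a set of measure at least $\alpha/2$.

*Step 3: smallness extends into the half-plane.* Let $\delta=F-F'$ and $\Psi=\widehat{\delta G}$. Then $\Psi$ is entire, $\Psi(\mathrm i\xi)=U(\xi)-U'(\xi)$, and $|\Psi|\le T$ on the right half-plane, because $G\le1$ for $t\ge0$. The Poisson inequality for bounded analytic functions (Garnett, 1981, Chapter II) states that, for $x>0$,

$$\ln\frac{|\Psi(x+\mathrm iy)|}T\le\frac1\pi\int_{-\infty}^{\infty}\frac{x}{x^2+(y-\xi)^2}\,\ln\frac{|\Psi(\mathrm i\xi)|}T\,d\xi.$$

The integrand is nonpositive. For $\alpha/2\le x\le5\alpha$, $|y|\le13\alpha$ and $|\xi|\le\alpha$, the Poisson kernel, including the factor $1/\pi$, is at least $1/(1400\alpha)$. By Step 2,

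$$|\Psi(x+\mathrm iy)|\le Te^{-k/2800}\qquad(\alpha/2\le x\le5\alpha,\ |y|\le13\alpha). \tag{11}$$

*Step 4: removing $G$.* Put $a=K\sqrt k/4$ and $v_t=\mu t/\sqrt k$. We have $G(t)e^{\mu t}=e^{-v_t^2/2}$ and $e^{-v^2/2}\,\mathbb E[e^{Zv}\mathbf 1_{|Z|\le a}]=\Pr[|Z+v|\le a]$. Therefore

$$\hat\delta(z)=\mathbb E\big[\Psi(z-\mu-Z\mu/\sqrt k)\,\mathbf 1_{|Z|\le a}\big]+\sum_{t\ge0}\delta(t)e^{-zt}\Pr\big[|Z+v_t|>a\big].$$

Let $z\in\alpha\Omega$. Since $\mu\le\alpha/16$ and $a\mu/\sqrt k=\alpha/4$, the first term is bounded by (11). In the second term, if $v_t\le a/2$, the probability is at most $2e^{-a^2/8}\le2e^{-2k}$. If $v_t>a/2$, then $|e^{-zt}|\le e^{-K^2k/8}\le e^{-2k}$. Since $k\ge10^5\ln T$, we conclude that

$$\|\delta\|_S\le Te^{-k/2800}+2Te^{-2k}\le e^{-k/3000}.\qquad\blacksquare$$
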